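\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sL}{\mathsf{L}}

\title{Branching with Equivariant GNNs:\\ The Trade-off between Inference Cost and Tree Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong branching is the usual teacher for learned branching rules in Mixed-Integer Linear Programming (MILP). Node-anchored subgraph GNNs can represent its scores. However, on an instance with $n$ variables and $E$ nonzeros they pass $\Theta(nE)$ messages per layer, which is $n$ times as many as ordinary message passing. We show that this overhead is necessary, and we determine what is lost by reducing it. We consider deterministic equivariant networks that may adaptively select subgraphs, form tuples, rewire and pool, with arbitrary functions and any depth. Their cost is the largest number of items handled in one step. We prove that staying within a factor $2^t$ of the strong branching tree size takes cost $\Theta(nE/t)$ in the worst case. The lower bound is unconditional and holds for instances with $E=O(n^{1+1/k})$, for every fixed $k$. In particular, subgraph GNNs represent strong branching at optimal cost, up to a constant factor. The matching upper bound uses branching decisions in place of anchors. We also show that random subgraph sampling cannot remove the overhead.
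\end{abstract}

\section{Introduction}

Mixed-Integer Linear Programs are solved by \textbf{Branch-and-Bound (B\&B)}, whose running time is the size of the search tree multiplied by the effort spent at a node. The branching rule affects both factors. \textbf{Strong branching} tries every candidate variable before committing to one, and it tends to give small trees at a high price per node~\cite{dey}. \textbf{Learning to branch} aims to keep the small trees and lower the price, usually by training a Graph Neural Network (GNN) to imitate strong branching~\cite{gasse}.

A line of work asks which networks are able to do so. Message-passing GNNs (MP-GNNs) represent optimal values and solutions of linear programs~\cite{chenlp}. They do not represent strong branching scores, whereas second-order folklore GNNs (2-FGNNs) do~\cite{chensb}. Global attention alone adds no distinguishing power~\cite{jahin}. Zhou, Wang and Li~\cite{zhou} proved that \textbf{node-anchored subgraph GNNs}, which run one MP-GNN for each marked variable, already suffice. In their experiments, the resulting factor $n$ in time and memory outweighed the gain in accuracy. They called for architectures that keep this expressive power at lower cost, and suggested subgraph sampling.

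Many ways of making subgraph GNNs cheaper are known. They include random sampling~\cite{esan}, learned or centrality-based selection~\cite{policy,hymn}, coarsening~\cite{coarse}, and the removal of repeated computation~\cite{tao}. Existing expressivity hierarchies~\cite{zhang} compare particular designs, so they leave open whether some other design represents strong branching cheaply. A cheap network might also produce small trees without representing the scores. Cheng and Basu~\cite{cheng} showed that a few deviations from strong branching can enlarge the tree exponentially, but their result does not say that a limited budget forces such deviations.

In this work, we settle both questions for a general model of equivariant computation.
\begin{itemize}
\item \textbf{Lower bound.} For every $t$ there are sparse MILPs on which every equivariant network of cost at most $c\,nE/t$ builds a tree at least $2^t$ times as large as that of strong branching (Theorem~\ref{thm:lower}). Representing the scores requires cost $\Omega(nE)$, so the architecture of~\cite{zhou} is optimal (Corollary~\ref{cor:scores}).
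\item \textbf{Upper bound.} For $t\le n$, cost $O(nE/t)$ suffices to stay within a factor $2^t$ on every mixed-binary instance (Theorem~\ref{thm:upper}).
\item \textbf{Sampling.} A randomized subgraph GNN of polylogarithmic depth, width and precision needs $n/\operatorname{polylog}n$ subgraphs to find the strong branching variable. Under the Orthogonal Vectors hypothesis, no algorithm finds it in time $O((nE)^{1-\delta})$ for a fixed $\delta>0$ (Theorem~\ref{thm:random}).
\end{itemize}

Our model is a fine-grained relative of choiceless computation~\cite{bgs} and Deep Weisfeiler Leman~\cite{deepwl}. Supports are the standard tool for such models and for symmetric circuits~\cite{ad}, and they have been applied to invariant neural networks in~\cite{bhat}. Extension axioms were combined with supports in the zero-one law for choiceless polynomial time~\cite{bg}. The additional ingredient here is a randomized orthogonal array. It satisfies extension axioms, and it is also \emph{exactly} regular on every pattern that a network below the cost threshold can afford to list. The upper bound applies the smaller-half argument of partition refinement~\cite{hopcroft} along the paths of the B\&B tree.

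\section{Preliminaries}

\subsection{Mixed-integer linear programming}

An \textbf{instance} $G$ is a mixed-binary program
\[
\min\ \bm c^T\bm x\quad\text{subject to}\quad \bm A\bm x\le\bm b,\quad \bm l\le\bm x\le\bm u,\quad x_j\in\{0,1\}\ \ (j\in I),
\]
with $n$ variables, $m$ constraints and $E$ nonzero entries in $\bm A$. Binary variables have bounds $0$ and $1$, and an equation stands for two inequalities. We assume that the LP relaxation is bounded below and that $\bm A$ has no zero row or column, so that $n,m\le E$. The optimal value is $\OPT$. Infeasible problems have value $+\infty$.

\subsection{Branch-and-bound trees}

A node of the search tree fixes some binary variables. Branching on an unfixed binary variable creates two children, which fix it to $0$ and to $1$. A node is \textbf{closed} if its LP value is at least $\OPT$, and \textbf{open} otherwise. Every open node is branched on, and we measure a tree by its number of leaves. This convention gives the solver the optimal value as a cutoff and removes the effect of node selection. A solver without the cutoff can prune only closed nodes, so our lower bounds on tree size apply to it as well.

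\subsection{Strong branching}

As in~\cite{chensb}, the \textbf{candidates} at a node are the binary variables that are fractional in the optimal LP solution of least Euclidean norm. Let $\Delta_j^+$ and $\Delta_j^-$ be the increases in LP value caused by fixing a candidate $x_j$ to $1$ and to $0$. Its \textbf{score} is either
\[
(1-\mu)\min\{\Delta_j^+,\Delta_j^-\}+\mu\max\{\Delta_j^+,\Delta_j^-\}
\qquad\text{or}\qquad
\max\{\Delta_j^+,\epsilon\}\cdot\max\{\Delta_j^-,\epsilon\},
\]
where $0<\mu\le1$ and $0<\epsilon<1$. The score is $+\infty$ if a child is infeasible. Our results hold for both formulas. Strong branching picks a candidate of maximum score. We write $\tau(G)$ for the largest number of leaves that it produces over all ways of breaking ties.

\section{Theoretical results}

\subsection{Equivariant networks on MILP graphs}

The input at a search node is the usual bipartite graph~\cite{gasse,chensb}. It has constraint nodes $V$ with features $b_i$, variable nodes $W$ with features $(c_j,l_j,u_j,1_{j\in I})$ for the current bounds, and an edge with feature $A_{ij}$ for each nonzero entry. Each variable fixed by branching is also labeled with the depth at which it was fixed. A network outputs a real number for every variable. The solver branches on an unfixed binary variable with the largest output, breaking ties by smallest index.

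\begin{definition}[Equivariant network]\label{def:net}
A \textbf{table} is a finite set of \textbf{units}. Each unit $o$ has a feature $h(o)$ from an arbitrary set. A \textbf{pointer} is a map from a table to a table or to a Cartesian product of tables.

A network starts with $V$, $W$, the table of edges with its two endpoint pointers, and a table holding a single global unit. Every table has its identity pointer and a pointer to the global unit. Pointers may be composed, paired and projected. The network performs finitely many of the following operations, where $\alpha,\beta$ are pointers and $\phi$ is an arbitrary function.
\begin{itemize}
\item \textbf{Gather.} Set $h(o)\leftarrow\phi(h(o),h(\alpha(o)))$ throughout a table.
\item \textbf{Aggregate.} For $\alpha:\sT\to\sT'$, set $h(o')\leftarrow\phi(h(o'),\{\!\{h(o):\alpha(o)=o'\}\!\})$ throughout the table $\sT'$.
\item \textbf{Select.} Form the subtable of units whose feature lies in a given set, or on which two pointers agree.
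\item \textbf{Union.} Form the disjoint union of two tables. Pointers from the two parts to a common target combine into one pointer.
\item \textbf{Join.} Form the table $\{(o,o')\in\sT\times\sT':\alpha(o)=\beta(o')\}$.
\item \textbf{Pool.} Form the quotient of $\sT$ by one of three equivalence relations: (a) having equal features; (b) being connected by links $\{\alpha(l),\beta(l)\}$, $l\in\sL$, where $\alpha,\beta:\sL\to\sT$; (c) having equal neighborhoods $\beta(\alpha^{-1}(o))$, where $\alpha:\sL\to\sT$ and $\beta$ is any pointer on $\sL$.
\item \textbf{Look up.} If $\{(\alpha(l),\beta(l)):l\in\sL\}$ is the graph of a function on a table, make that function a pointer.
\end{itemize}
New tables have blank features and come with their inclusion, projection or quotient maps as pointers. The next operation may depend on the step number and on the global feature. The output is the final feature on $W$.

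The \textbf{cost} of a run is the size of its largest table. The cost on an instance is the maximum over the search nodes at which the network is called.
\end{definition}

An MP-GNN has cost $O(E)$. A subgraph GNN joins $W$ with the edge table through the global unit and has cost $O(nE)$. Full attention costs $O((n+m)^2)$, and a 2-FGNN costs $O(n^2(n+m))$. The definition also covers sparse higher-order networks, ego-nets, learned selection of anchors by thresholding, communication between subgraphs, contraction of clusters, and merging of duplicate rows or columns. The tables may differ from one input to the next.

Cost counts messages as well as stored states, and it charges nothing for depth, feature dimension or precision. It is therefore a lower bound on the work of a run. The definition excludes intermediate steps that break symmetry, such as random features or an arbitrary choice of eigenvectors. We turn to those in Section~\ref{sec:random}.

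\subsection{Saving a factor \texorpdfstring{$t$}{t} enlarges the tree exponentially}

\begin{theorem}\label{thm:lower}
For every integer $k\ge1$ there are $c>0$ and $q_0$ with the following property. For every power of two $q\ge q_0$ and every integer $t\ge1$, there is an instance $G$ with $\bm A\in\{0,\pm1\}^{m\times n}$,
\[
n,m=\Theta(tq^k)\qquad\text{and}\qquad E=\Theta(qn)=O(n^{1+1/k}),
\]
such that:
\begin{enumerate}
\item[(a)] Strong branching produces $\tau(G)=q^k$ leaves, and so does a three-layer subgraph GNN.
\item[(b)] Every equivariant network of cost at most $c\,nE/t$ on $G$ produces at least $2^t\tau(G)$ leaves.
\end{enumerate}
Part (b) remains true if the LP solution is supplied as a feature, or if the solver considers only candidates. With uniformly random tie-breaking, the expected number of leaves is at least $2^{t-1}\tau(G)$.
\end{theorem}

Taking $q$ constant shows that, for every constant $C$, there are instances with $E=O(n)$ and $\tau(G)=O(1)$ on which all networks of cost $CE$ need $2^{\Omega(n)}$ leaves. The other end of the range gives the following.

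\begin{corollary}\label{cor:scores}
Let $G$ be the instance with $t=1$. Its root scores are finite, and there is $\delta>0$ such that no equivariant network of cost at most $c\,nE$ approximates all of them within $\delta$.
\end{corollary}

Subgraph GNNs approximate finite scores arbitrarily well on every finite dataset~\cite[Theorem~1]{zhou}. Their cost is thus optimal up to a constant factor, and a dataset with one instance already witnesses this.

The instance consists of one \emph{planted} block, where branching makes progress, and many \emph{decoy} blocks. We first construct the two kinds of blocks. Throughout, $k$ is fixed and $N=q^k$.

\begin{definition}[Configuration]
A \textbf{configuration} consists of \textbf{coordinates} and \textbf{words}, together called \textbf{atoms}. A coordinate is a pair of opposite \textbf{literals}. Each word is either a \textbf{choice} or a \textbf{test}, and it contains exactly one literal of every coordinate. Distinct words may contain the same literals. Any set of atoms induces a configuration.

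An \textbf{embedding} is an injective map on words and literals that preserves the kinds of words, opposite pairs and containment. The \textbf{weight} of a finite configuration $P$ is
\[
\wt P=k\cdot\#\{\text{words}\}+\#\{\text{coordinates}\},
\]
and $P$ is \textbf{light} if $\wt P\le2k$.
\end{definition}

\begin{lemma}\label{lem:design}
There is $\kappa=\kappa(k)>0$ such that, for all large powers of two $q$, there are configurations $M^0$ and $M^1$ with the properties below. Each has $q$ coordinates, $N$ choices and $N$ tests. In (R) and (E), $C\subseteq P$ are finite configurations and $e$ embeds $C$ into $M^0$ or $M^1$.
\begin{enumerate}
\item[(R)] If $P$ is light, the number of extensions of $e$ to $P$ is independent of $e$ and is the same for $M^0$ and $M^1$.
\item[(E)] If $P$ has at most $6k$ atoms, $e$ has at least $\kappa q^{\wt P-\wt C}$ extensions to $P$.
\item[(A)] In $M^1$ there is a bijection $S\mapsto T_S$ from choices to tests with $\frac{23}{32}q\le|S\cap T_S|\le\frac{25}{32}q$. Every other choice--test pair of $M^1$, and every such pair of $M^0$, shares at most $\frac{17}{32}q$ literals.
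\end{enumerate}
\end{lemma}

\begin{proof}
The literals are $(a,+)$ and $(a,-)$ for $a\in\mathbb F_q$. For each polynomial $p$ over $\mathbb F_q$ of degree less than $k$, take the choice and the test
\[
S_p=\{(a,f_a(p(a))):a\in\mathbb F_q\},\qquad T_p=\{(a,g_a(p(a))):a\in\mathbb F_q\}.
\]
Here $f_a,g_a:\mathbb F_q\to\{+,-\}$ are uniformly random among the functions that take each value $q/2$ times. In $M^0$ they are all independent. In $M^1$ we set $g_a=f_a$ for $a$ in a fixed set $H$ of size $q/2$, and they are otherwise independent. We count extensions by adding one atom at a time.

(R) The values of a uniform $p$ at $j\le k$ distinct points are uniform on $\mathbb F_q^j$. So any $j\le k$ literals of distinct coordinates lie in exactly $N/2^j$ words of each kind. Within a light configuration, only the following steps occur.
\begin{itemize}
\item A word is added when no coordinate is present. Any unused word of its kind will do.
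\item A word is added to $j\ge1$ coordinates. Then $j\le k$ and no other word is present, so there are $N/2^j$ possibilities.
\item A coordinate is added to $j$ coordinates. At most one word is present. There are $2(q-j)$ possibilities with no word and $q-j$ with one word.
\end{itemize}
Thus (R) holds for every outcome.

(E) Fix at most $6k$ literals of distinct coordinates, a kind of word, and a coset $\{p+b:b\in\mathbb F_q\}$. For each literal, the values $b$ whose word contains it form a uniformly random half of $\mathbb F_q$, and these halves are independent. Apply the hypergeometric tail bound once per literal. Except with probability $e^{-\Omega(q)}$, the intersection has at least $3^{-6k}q$ elements. If this holds for all cosets, at least $3^{-6k}N$ words of that kind contain the literals.

Next, fix at most $6k$ words and prescribe which of them should contain a new literal. The distinct polynomials involved take distinct values at all but $O(k^3)$ points. At each remaining point $a\notin H$, the literal $(a,+)$ is as prescribed with probability at least $3^{-6k}$, independently over $a$. Except with probability $e^{-\Omega(q)}$, there are at least $3^{-6k}q/4$ such points.

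There are only polynomially many events in $q$, so all these bounds hold with probability $1-o(1)$. Excluding the at most $6k$ atoms already used leaves $\Omega(q^k)$ possibilities for each word and $\Omega(q)$ for each coordinate.

(A) The number $|S_p\cap T_{p'}|$ is a sum of $q$ independent indicators. Its mean is $3q/4$ if $p=p'$ in $M^1$, and $q/2+O(k)$ in every other case. Hoeffding's inequality and a union bound give (A) with probability $1-o(1)$.
\end{proof}

\paragraph{The instance.}
Let $s=2t$ and $\theta=\frac{22}{32}q$, with $q\ge32$. Blocks $1,\dots,s-1$ are copies of $M^0$, the decoys. Block $s$ is a copy of $M^1$, the planted block. Let $X_i$ be the set of choices of block $i$. There is a binary variable $x_S$ for each choice, and these are indexed block by block. There are nonnegative continuous variables $z_\ell$ for each literal, $v_i$ for each block, and one further variable $w$. The program is
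\begin{equation}\label{eq:milp}
\begin{array}{rll}
\min& 2s\,w+\sum_{i=1}^s v_i\\[3pt]
\text{subject to}&\sum_{S\in X_i}x_S=1&\text{for each block }i,\\[3pt]
& z_\ell=\sum_{S\ni\ell}x_S&\text{for each literal }\ell,\\[3pt]
&\sum_{\ell\in T}z_\ell-w\le\theta&\text{for each test }T,\\[3pt]
& x_S-v_i-w\le0&\text{for each block $i$ and }S\in X_i.
\end{array}
\end{equation}
It has $n,m=\Theta(sN)$ and $E=\Theta(sNq)$. At a search node, let $R_i$ be the set of $S\in X_i$ whose unit vector agrees with the fixings in block $i$. For $S\in X_s$, let $\pi(S)=|S\cap T_S|-\theta$. By (A), $\pi(S)\ge1$.

\begin{lemma}\label{lem:lp}
Consider a node at which every $R_i$ is nonempty. If $R_s=\{S\}$, the node is closed and has LP value $2s\,\pi(S)$. If $|R_s|\ge2$, it is open and has LP value $\sum_i1/|R_i|$. In the latter case the LP optimum is unique, with $w=0$ and $x$ uniform on each $R_i$.
\end{lemma}

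\begin{proof}
In every LP solution, $x$ restricted to block $i$ is a distribution on $R_i$. The test constraint for $T$ reads $\sum_Sx_S|S\cap T|\le\theta+w$. In a decoy it always holds, by (A).

If $R_s=\{S\}$, the test $T_S$ forces $w\ge\pi(S)$. The value $2s\,\pi(S)$ is attained by taking $w=\pi(S)$, all $v_i=0$, and any allowed unit vector in each decoy. So the node is closed. It also follows that $\OPT\ge2s$.

If $|R_s|\ge2$, the inequalities $v_i\ge1/|R_i|-w$ bound the objective below by $sw+\sum_i1/|R_i|$. The value $\sum_i1/|R_i|$ requires $w=0$, uniform $x$ and $v_i=1/|R_i|$. This point is feasible, because a planted test has left side at most $\frac12(\frac{25}{32}+\frac{17}{32})q<\theta$. Its value is at most $s<\OPT$.
\end{proof}

A block is \textbf{untouched} if none of its variables is fixed. The next lemma is the main step, and we prove it in Section~\ref{sec:blind}. Put
\[
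\Lambda=\frac{\kappa\,q^{2k+1}}{2^{4k}(4k)!},
\]
and take $q_0$ large enough that $\Lambda\ge2$.

\begin{lemma}\label{lem:blind}
At a node with $u\ge2$ untouched blocks, every run of cost less than $u\Lambda$ gives the same output to all binary variables in untouched blocks. This remains true if the LP optimum of Lemma~\ref{lem:lp} is supplied as a feature.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:scores}]
(a) Suppose that the decoys are untouched and $|R_s|=r\ge2$. By Lemma~\ref{lem:lp}, a decoy variable has
\[
\Delta^+=1-\frac1N,\qquad \Delta^-=\frac1{N(N-1)},
\]
while a planted candidate has finite gains
\[
\Delta^+\ge s\ge2,\qquad \Delta^-\ge\frac1{r(r-1)}\ge\frac1{N(N-1)}.
\]
Under either formula, the planted score is strictly larger. So strong branching picks a planted variable. Its up-child is closed, and its down-child has $|R_s|=r-1$. The tree therefore has $N$ leaves.

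A subgraph GNN anchored at $x_S$ sends the mark in two layers to the variables $z_\ell$ with $\ell\in S$. In the third layer, each test computes $\max\{|S\cap T|-\theta,0\}$. The input features identify the variables $z_\ell$ and the tests, so the other nodes can be masked. The sum readout is $\pi(S)\ge1$ for a planted variable and $0$ for a decoy variable. This policy also produces $N$ leaves.

(b) Since $nE/t=\Theta(tq^{2k+1})$, we can choose $c=c(k)$ so that $c\,nE/t\le t\Lambda$. Lemma~\ref{lem:blind} then applies whenever $u>t$. For $t=1$ it applies at the root, where planted and decoy scores differ. This proves the corollary.

Call a node \emph{live} if the planted block is untouched and every $R_i$ is nonempty. Live nodes are open. We claim that a live node with $u\ge t$ untouched blocks has at least $2^{u-t}N$ leaves below it. The root, where $u=2t$, then gives (b).

Every live node has at least $N$ leaves below it. To see this, fix a choice from $R_i$ in each decoy. Each $S\in X_s$ completes this to a binary assignment, which leads to a leaf. A leaf reached by two of these assignments would be open by Lemma~\ref{lem:lp}. This proves the claim for $u=t$.

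For $u>t$, use induction on the number of unfixed variables. If the solver branches in a touched block, at least one child is live and has the same $u$. Otherwise, Lemma~\ref{lem:blind} and the tie-breaking rule make it branch in the first untouched block, which is a decoy. Both children are then live and have $u-1$ untouched blocks. The claim follows in both cases.

All binary variables in untouched blocks are candidates at a live node, so restricting the solver to candidates does not affect the argument. With random ties, a chosen untouched block is a decoy with probability $1-1/u$. The same induction then bounds the expected number of leaves below by $(t/u)\,2^{u-t}N$.
\end{proof}

\subsection{Cheap networks cannot find the planted block}\label{sec:blind}

We now prove Lemma~\ref{lem:blind}. The blocks need not have any automorphisms. We show that a cheap run is nevertheless the restriction of a run on an infinite structure, in which all the variables in question are symmetric.

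\paragraph{The ideal structure.}
Let $\mathbb A$ be a countable configuration in which every embedding of a finite $C$ extends to every finite $P\supseteq C$. One obtains it almost surely by taking infinitely many atoms of each kind and deciding containment by fair coin flips. By the back-and-forth argument, every embedding of a finite part of $\mathbb A$ into $\mathbb A$ extends to an automorphism.

Take one copy of $\mathbb A$ for each untouched block, and embed the block in it. Let $M$ be the union of the $u$ embedded blocks. Let $\Gamma=\operatorname{Aut}(\mathbb A)^u$, and let $\Gamma^+$ be generated by $\Gamma$ and the permutations of the copies. Embeddings below keep every atom in its own copy.

\paragraph{Supports.}
Let $o$ be an element of a set on which $\Gamma^+$ acts. A finite set $C$ of atoms \textbf{supports} $o$ if every $\gamma\in\Gamma$ that fixes $C$ also fixes $o$. Here fixing $C$ means fixing each of its words and literals.

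A finitely supported element has a least support. This is a familiar property of such structures~\cite{bkl}, and we include the proof. Let $C$ and $D$ support $o$, and let $a\in C\setminus D$. It suffices to show that $C\setminus\{a\}$ supports $o$. Choose $\sigma\in\Gamma$ that fixes $(C\cup D)\setminus\{a\}$ and moves $a$ to a different atom. Then $\sigma o=o$. Now let $\gamma$ fix $C\setminus\{a\}$.
\begin{itemize}
\item Suppose that the atom $\gamma a$ differs from $a$. The map that fixes $C$ and sends $\sigma a$ to $\gamma a$ (literal by literal, for a coordinate) is an embedding, because containment only relates words to coordinates. Extend it to $\eta\in\Gamma$. Then $\gamma$ and $\eta\sigma$ agree on $C$, so $\gamma o=\eta\sigma o=o$.
\item Otherwise, the first case applies to $\gamma\sigma$, and $\gamma o=\gamma\sigma o=o$.
\end{itemize}
From now on, ``support'' means least support. It moves equivariantly under $\Gamma^+$ and cannot grow under an equivariant map. The support of a tuple is the union of the supports of its entries.

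An \textbf{ideal table} is a $\Gamma^+$-set of finitely supported units with $\Gamma^+$-invariant features. An \textbf{ideal pointer} is a $\Gamma^+$-equivariant map. A unit \textbf{lies in $M$} if its support is contained in $M$. These units form the \textbf{restriction} of the table, and ideal pointers preserve restrictions. A unit is \textbf{light} if its support is light in each copy. It then has at most $2k$ atoms per copy, so (E) gives:
\begin{quote}
$(\star)$ For any three light units, some $\gamma\in\Gamma$ moves all of them into $M$ and fixes those that already lie in $M$.
\end{quote}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Fix the run, which is a finite sequence of operations. We prove by induction that its tables, features and pointers are restrictions of ideal ones whose units are all light. The lemma follows, because the binary variables of the $u$ copies form a single $\Gamma^+$-orbit.

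\emph{Input.} Form the graph of~\eqref{eq:milp} with $\mathbb A$ in place of each untouched block, keeping the same feature values. The group fixes the global unit, $w$, and all nodes and edges of touched blocks. The support of any other node or edge has at most one word and one coordinate, so its weight is at most $k+1\le2k$. The restriction is the actual input. The LP optimum is also invariant, since $x_S=v_i=1/N$ and $z_\ell=1/2$ in all untouched blocks.

\emph{Gather, select and union.} These operations preserve invariance and lightness, and they commute with restriction. So do composition, pairing and projection of pointers.

\emph{Join.} The ideal join restricts to the actual join, and its units have at most $4k$ atoms per copy. Suppose that some unit has a support $P$ that fails to be light in exactly $j\ge1$ copies. Every embedding of $P$ into $M$ extends to an element of $\Gamma$, so its image is the support of a unit of the actual join. By (E), there is at least one image in every copy. There are at least $\Lambda$ distinct images in each of the $j$ copies, since at most $2^{4k}(4k)!$ embeddings share an image. By $\Gamma^+$-invariance, the same holds for every set of $j$ copies. The actual join therefore has at least
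\[
\binom uj\Lambda^j\ge u\Lambda
\]
units; for $j=u$ this uses $\Lambda\ge2$. That contradicts the cost bound, so all units are light.

\emph{Aggregate.} Let $o'\in\sT'$ be an ideal unit with support $C$. Each preimage under $\alpha$ has a support $P\supseteq C$ that is light in every copy. Such sets $P$ fall into finitely many isomorphism types over $C$. Two sets of the same type are related by an element of $\Gamma$ that fixes $C$, and hence fixes $o'$. So the multiset of features of preimages with support exactly $P$ depends only on the type. This multiset is finite, because $P$ can be moved into $M$.

If $o'$ lies in $M$, consider the number of sets $P\subseteq M$ of a given type. It is the product over the copies of the extension counts in (R), divided by the number of automorphisms of $P$ that fix $C$. This expression is defined for every ideal $o'$. It is unchanged by $\Gamma^+$, because planted and decoy blocks have the same extension counts. Give each type this multiplicity, add the corresponding multisets, and apply $\phi$. The resulting features are $\Gamma^+$-invariant and agree with the actual ones in $M$.

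\emph{Pool.} Each of the three relations is $\Gamma^+$-invariant on the ideal table. We check that it restricts to the actual relation. This is immediate for (a). Let $o,o'$ lie in $M$.

For (b), an actual chain of links is also an ideal chain. Conversely, take an ideal chain from $o$ to $o'$. By $(\star)$, move it so that $o,o'$ stay fixed and its first link lies in $M$. Its second unit then lies in $M$ as well. Induction on the length gives an actual chain.

For (c), the neighborhood of $o$ is contained in that of $o'$ exactly when every $l\in\alpha^{-1}(o)$ has a \emph{partner} $l'\in\alpha^{-1}(o')$ with $\beta(l')=\beta(l)$. Suppose this holds in the ideal table and $l$ lies in $M$. Then $(\star)$ moves a partner into $M$ while fixing $l$ and $o'$. Conversely, suppose it holds in $M$ and $l$ is any ideal preimage of $o$. Move $l$ into $M$ while fixing $o,o'$, find a partner there, and move back. So containment, and hence equality, of neighborhoods is the same in both tables.

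The ideal quotient has light units, since the quotient map is equivariant. A class with a representative in $M$ lies in $M$. Conversely, a class that lies in $M$ has a representative in $M$, by $(\star)$ applied to the class and any representative. Thus the ideal quotient restricts to the actual quotient.

\emph{Look up.} Suppose that the ideal relation is not the graph of a function. This is witnessed by a unit with no $\alpha$-preimage, or by two units with equal $\alpha$-images and different $\beta$-images. By $(\star)$ there is such a witness in $M$, a contradiction. So the relation defines an ideal pointer that restricts to the actual one.
\end{proof}

\subsection{Branching decisions can replace anchors}

We next show that the trade-off in Theorem~\ref{thm:lower} is attained on all instances.

\begin{theorem}\label{thm:upper}
For every integer $t\ge1$ there are two equivariant networks, each producing at most $2^t\tau(G)$ leaves on every instance $G$, such that:
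\begin{enumerate}
\item[(a)] The first performs each round of color refinement, for all anchors together, with tables of total size $O(E+nE\log(n+m)/t)$.
\item[(b)] The second has cost $O(E+nE/t)$.
\end{enumerate}
\end{theorem}

The second network matches the lower bound up to a constant factor, but it spreads its work over more steps. The first shows that, up to a logarithm, the saving also holds for the total work per layer. Like the results of~\cite{chensb,zhou}, this is a statement about expressive power: the functions $\phi$ are unrestricted. Both networks may branch on an unfixed variable that is not fractional.

A partition of $V\cup W$ is \textbf{equitable} if nodes in one class are on the same side, have the same feature, and have the same multiset of pairs (coefficient, class of neighbor). Its \textbf{quotient} lists the size, feature and multiset of each class.

At a search node $\rho$, let $\Pi$ be the coarsest equitable partition. Color refinement computes it with $O(E)$ messages per round. For a binary variable $j$, let $\Pi_j$ be the coarsest equitable refinement of $\Pi$ in which $\{j\}$ is a class. Fixed variables are singletons because of their depth labels. Hence \emph{after branching on $j$, the partition $\Pi$ of either child is the parent's $\Pi_j$}.

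We use a known fact about linear programs~\cite{gkms,chenlp}, in the anchored form that underlies~\cite{zhou}.

\begin{lemma}\label{lem:quotient}
Let $\nu$ be obtained from $\rho$ by releasing a given set of fixings. The quotient of $\Pi_j$, with the class $\{j\}$ indicated, determines whether $j$ is a candidate at $\nu$ and, if so, its score.
\end{lemma}

\begin{proof}
Changing the bounds of singleton classes keeps $\Pi_j$ equitable. So it is equitable at $\nu$ and at the two children of $\nu$ on $j$. Averaging a feasible point over the classes preserves feasibility and the objective value, and it does not increase the norm. The three LP values and the least-norm optimum can therefore be found among points that are constant on classes. On such points, the constraints, objective and norm are determined by the quotient.
\end{proof}

For a refinement of $\Pi$, call a graph node \textbf{exceptional} if its class is at most half as large as its class in $\Pi$. Exceptional nodes stay exceptional under further refinement. The idea is to store only exceptional nodes, and to branch on any anchor that creates too many of them. Sharing unchanged states between subgraphs was proposed in~\cite{tao}, where the changed region is a ball around the anchor.

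\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We begin with (a). Put $D=2E\log_2(n+m)/t$. Call an unfixed binary variable $j$ \textbf{expensive} if the exceptional nodes of $\Pi_j$ have total degree greater than $D$.

\emph{Step 1: find an expensive variable or compute all quotients.} Compute $\Pi$. Then run color refinement from $\Pi$ with $j$ marked, for all unfixed binary $j$ in parallel. Store a pair $(j,v)$, with its color, only if $v$ is currently exceptional for $j$. The unstored nodes of a class of $\Pi$ share one color. Whenever the stored nodes of some anchors have total degree greater than $D$, stop and output the indicator of those anchors. They are expensive.

A round is carried out as follows. Join the stored pairs with the edge table, so that each sends its color and the coefficient to its neighbors. Pool the messages by anchor and receiver. Call $(j,v)$ \emph{active} if it is stored or receives a message. There are at most $D$ messages and $2D$ active pairs per anchor.

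Since $\Pi$ is equitable, the number of unstored neighbors of $v$ in each class and with each coefficient follows by subtraction. So the new color of $v$ is given by its class in $\Pi$, its old color and its messages. The inactive nodes of a class $K\in\Pi$ form one new color class. If they make up more than half of $K$, the exceptional nodes of $K$ are exactly the active ones. Otherwise, list $(j,v)$ for all $v\in K$ by a join on $K$, and discard the majority color if there is one. This at most doubles the number of pairs. The same rule initializes the process, with $(j,j)$ as the only active pair.

A round uses a constant number of tables of size $O(E+nD)$. If no anchor exceeds the limit, the colorings stabilize at the partitions $\Pi_j$. The quotient of $\Pi_j$ is determined by that of $\Pi$ and by the colors and messages of the active pairs in one further round. The network aggregates these at $j$. For fixed $j$, we have $\Pi_j=\Pi$.

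\emph{Step 2: the policy.} If Step 1 finds expensive variables, the solver branches on one of them. Call this an \emph{auxiliary} branching.

Otherwise, the network follows strong branching at a \emph{virtual node} $\nu(\rho)$, which is defined for every $\rho$ by the following walk. Start at the root. While some candidate of maximum score is fixed in $\rho$, take the one that was fixed earliest and move to the child that agrees with $\rho$. The walk ends at $\nu(\rho)$. By Lemma~\ref{lem:quotient}, the global unit can compute the walk from the multiset of quotients.

The fixings of $\nu(\rho)$ are among those of $\rho$. So if $\rho$ is open, then $\nu(\rho)$ is open and has candidates. The network outputs the indicator of those with maximum score, all of which are unfixed in $\rho$. Call the resulting branching \emph{regular}.

\emph{Step 3: a path has at most $t$ auxiliary branchings.} Let $[v]$ be the class of $v$ in $\Pi$, and consider
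\[
\Phi=\sum_{v\in V\cup W}\deg(v)\log_2|[v]|.
\]
We have $0\le\Phi\le2E\log_2(n+m)=tD$. Along a path, $\Pi$ only becomes finer, so $\Phi$ never increases. An auxiliary branching on $j$ replaces $\Pi$ by $\Pi_j$ and lowers $\Phi$ by more than $D$.

\emph{Step 4: counting leaves.} Let $\tau(\nu)$ be the largest number of leaves in a strong branching tree rooted at $\nu$, with $\tau(\nu)=1$ for closed $\nu$. This number does not increase along the walk. We show by induction that $\rho$ has at most $2^a\tau(\nu(\rho))$ leaves below it whenever each path below it has at most $a$ auxiliary branchings. This is clear for closed $\rho$.

By the earliest-fixed rule, the walk of a child of $\rho$ extends the walk of $\rho$. After an auxiliary branching, each child therefore contributes at most $2^{a-1}\tau(\nu(\rho))$ leaves. After a regular branching on $j$, the two walks pass through the children $\nu_0,\nu_1$ of $\nu(\rho)$ on $j$. The total is then at most $2^a(\tau(\nu_0)+\tau(\nu_1))\le2^a\tau(\nu(\rho))$. Taking $a=t$ at the root proves (a).

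\emph{Part (b).} Put $\lambda=E/t$. A \emph{bundle} is the set of edges between two classes of $\Pi$. Within either class, all nodes meet equally many edges of the bundle. Now call $j$ expensive if, for some class $K$ and some bundle $B$ at $K$, more than $2\lambda$ edges of $B$ end at nodes of $K$ that are exceptional for $\Pi_j$.

In Step 1, keep a separate table of stored pairs for each class of $\Pi$. In each round, send messages along a single bundle in one direction, refine the receiving class as before, and test the new limit. Cycle through the bundles and directions, which the global unit can enumerate by their colors. This process also stabilizes at $\Pi_j$, and one more cycle collects the quotients. For each anchor, a class has at most $2\lambda$ stored nodes and a round has at most $2\lambda$ messages. So every table has size $O(E+n\lambda)$.

Steps 2 and 4 are unchanged. In Step 3, use
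\[
\Psi=\sum_{\text{bundles }B}\max\{|B|-\lambda,0\}\le E=t\lambda,
\]
which does not increase under refinement. Let $K$ and $B$ witness that $j$ is expensive. Group the edges of $B$ by the $\Pi_j$-class of their endpoint in $K$, and let $p_1\ge p_2\ge\cdots$ be the group sizes. The groups of size at most $|B|/2$ have total size greater than $2\lambda$. Hence $|B|>2\lambda$ and $|B|-p_1>\lambda$.

It follows that $\sum_r\min\{p_r,\lambda\}\ge2\lambda$. Indeed, if $p_1<\lambda$, the sum equals $|B|$. Otherwise, the first term is $\lambda$ and the other terms contribute at least $\lambda$. Therefore
\[
\sum_r\max\{p_r-\lambda,0\}\le|B|-2\lambda,
\]
whereas $B$ contributed $|B|-\lambda$. Each auxiliary branching thus lowers $\Psi$ by at least $\lambda$, so a path has at most $t$ of them.
\end{proof}

\subsection{Sampling does not remove the overhead}\label{sec:random}

With random node features and unrestricted functions, MP-GNNs are universal~\cite{rni}. A lower bound for randomized networks must therefore limit communication or computation. Program~\eqref{eq:milp} gives both kinds of bound for finding the strong branching variable. The methods are standard: see~\cite{ack,loukas} for the communication argument, and~\cite{jk} for a related conditional bound on failed literals in SAT.

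Consider networks with node identifiers and shared randomness that send fixed-point vectors along the edges of the MILP graph. They aggregate by sums or maxima, at the nodes and in global readouts that all nodes can see. Such a network has \textbf{bandwidth} $B$ if a node sends at most $B$ bits along any one edge, and at most $B$ bits to the readouts, over all layers and subgraphs. A subgraph GNN with $r$ sampled anchors, $L$ layers, hidden dimension $h$ and precision $b$ has $B=O(rLhb)$.

\begin{theorem}\label{thm:random}
The following hold even if the LP optimum is given.
\begin{enumerate}
\item[(a)] A network that selects a variable of maximum score with probability at least $2/3$, on every instance with $E=O(n\log n)$, has bandwidth $\Omega(n/\log n)$.
\item[(b)] Under the randomized Orthogonal Vectors hypothesis, no algorithm does so on all instances with $O(\log n)$-bit integer data in time $O((nE)^{1-\delta})$, for any $\delta>0$.
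\end{enumerate}
\end{theorem}

\begin{proof}
Let $X,Y\subseteq\{+,-\}^d$ each have $N\ge2$ vectors, and let $0\le\theta_0<d$ be an integer. Call a vector of $X$ \emph{close} if it agrees with some vector of $Y$ in more than $\theta_0$ positions. Append $3d$ plus signs to all the vectors. Use $X$ as choices and $Y$ as tests, and add $N$ dummy choices with minus signs in the new positions. Form~\eqref{eq:milp} with this single block, $s=1$ and $\theta=\theta_0+3d$. Then $n=\Theta(N+d)$ and $E=O(Nd)$.

The uniform distribution on all choices, or on all but one, has average agreement at most
\[
\frac{4dN+d(N-1)}{2N-1}\le3d\le\theta
\]
with every test. As in Lemma~\ref{lem:lp}, the root optimum is uniform and all variables have the same $\Delta^-$. The up-child has value at least $2$ for a close vector and value $1$ otherwise. So if a close vector exists, every variable of maximum score corresponds to one. A proposed vector can be checked in time $O(Nd)$.

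(a) Let Alice hold $X$ and Bob hold $Y$, encoding subsets of a universe of size $O(N)$ with $d=O(\log N)$. With $\theta_0=d-1$, a close vector exists exactly when the sets intersect. Bob simulates the tests and the variables $z_\ell$. Both players simulate $w$ and the global readouts by exchanging partial aggregates, which takes $O(B\log n)$ bits. Alice simulates all other nodes. Only $O(d)$ edges join her nodes to Bob's, and they carry $O(Bd)$ bits. She sends the LP values of the $z_\ell$ at the start and the selected vector at the end, using $O(\log^2n)$ bits. Randomized set disjointness requires $\Omega(N)$ bits~\cite{razborov}, so $B=\Omega(n/\log n)$.

(b) We may assume $\delta<1/2$. The algorithm would solve bichromatic Hamming closest pair in time $N^{2-2\delta}d^{O(1)}$. Orthogonal Vectors reduces to this problem with overhead polynomial in $d$~\cite{aw}. It would then be solvable in time $O(N^{2-\delta})$ for every $d=O(\log N)$, which is what the hypothesis denies.
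\end{proof}

\section{Conclusion}

The factor $n$ paid by node-anchored subgraph GNNs is necessary for representing strong branching, among all networks of Definition~\ref{def:net}. A network can save a factor $t$ by using branching decisions to break symmetry. In the worst case its tree then grows by a factor $2^{\Theta(t)}$, which exceeds the saving. Subgraph sampling meets a separate communication barrier.

These are worst-case results, and we make no claim that standard benchmarks contain such instances. They show that substantially cheaper architectures with guarantees will have to use structure in the instance distribution. The proof of Theorem~\ref{thm:upper} gives one measurable form of such structure: when marking a variable creates few exceptional nodes, the full anchored computation is already cheap.

\end{document}
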